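# Clone-Robust Weights Cannot Follow Density: A Tight Bound on Weight Inversions

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual cure for redundancy in a data set is to give less weight to the elements that have more neighbors. Can this cure be made robust to near-duplicates? We show that it cannot, however density is estimated. Call *inversion* a pair of elements in which the first has at least as many neighbors as the second at every radius, yet receives more weight. In $\mathbb R^n$ with $n\ge2$, every weighting function that withstands arbitrarily many approximate clones has inversions by a factor $\Omega(\log^{n-1}N)$ on $N$ elements. For the local voting rule of Berriaud and Wattenhofer, the factor is $\Theta(N)$. We construct a rule that satisfies all their axioms, withstands arbitrarily many clones, and attains the optimal order $\log^{n-1}N$. Under their original axioms, which add one clone at a time, inversions can be avoided altogether. The best possible bound on the weight difference between two $\delta$-clones is then $\Theta(1/\log(1/\delta))$.

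## 1 Introduction

Brian tells the crowd under his window that they are all individuals, and the crowd agrees in unison. Suppose he now wants to poll them without counting the same opinion a hundred times. People who think alike stand together, so he asks everyone how many others stand within one step, within two steps, and so on. He has not settled on a formula, but one principle seems safe: whoever reports the larger number every time should not get the larger vote.

This principle underlies inverse-density weighting, which is used for benchmarks [4], training data [5], climate models [6] and protein sequences [7]. We take benchmarks as our running example. Tasks are points of a metric space, and a model is ranked by a weighted average of its scores. Submitting many variants of existing tasks should not draw weight away from unrelated ones.

Berriaud and Wattenhofer [1] formalize this goal with five axioms, and satisfy them in Euclidean space with a *local voting* rule. They remark that symmetry could be secured by looking only at the multiset of distances from each element to the others. Brian's principle is the ordered version of that remark: smaller distances should not give larger weights. Local voting violates it by a factor linear in the number of tasks. We determine how far this can be repaired.

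**Contribution & Outline.** Section 3 defines the *inversion ratio* of a weighting function, as well as *bulk robustness*, a many-clone guarantee that local voting enjoys. Section 4 shows that bulk robustness alone forces the ratio to be $\Omega(\log^{n-1}N)$ in $\mathbb R^n$. Section 5 attains this bound with a new rule, *calibrated voting*. Section 6 drops bulk robustness and finds the price in fairness of having no inversions at all. The three rules below all satisfy the five axioms of [1].

| Rule | Bulk robust | Weight gap of $\delta$-clones | Inversion ratio |
|---|---|---|---|
| Local voting [1] | yes | $O(\delta)$ | $\Theta(N)$ |
| Calibrated voting | yes | $O(\delta)$ | $\Theta(\log^{n-1}N)$, optimal among bulk robust rules |
| Gap rule | no | $\Theta(1/\log(1/\delta))$, optimal for ratio 1 | $1$ |

## 2 Related Work

The framework is that of [1]. Procaccia, Schiffer and Zhang [3] independently studied approximate clones, using Voronoi weights. The closest later work is by Berriaud, Wangsutthitham and Wattenhofer [2], who handle arbitrary metric spaces by averaging graph weightings over distance thresholds. They bound the gain from any number of clones, with an error that depends on the size of the original set. They also prove that graph weightings cannot be monotone, in certain senses, under the deletion of vertices or edges. Those results compare two different inputs. We compare two elements of the same input, and our lower bounds assume nothing about the form of the rule.

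Inverse densities are the summands of Willerton's *spread* [8]. Lin and Lin [4] use them as benchmark weights and compute how they react to an added benchmark. We know of no earlier lower bound that covers all density-based rules.

Several ingredients are borrowed. Voters spread over a union of balls come from [1], and mixing class-uniform weights over thresholds comes from [2]. Layers of geometrically growing size are a familiar obstacle to local algorithms [9]. Lemma 2 uses the random-order proof of the Caro–Wei bound [10] and the counting of record minima, as in [11]. The volume inequality (5) is classical [12].

## 3 Weighting Functions and Inversions

We work in $\mathbb R^n$ with the Euclidean distance $d$, for a fixed $n\ge2$. As in [1, Section 6] and [2], perfect clones are allowed. An input is thus a finite nonempty multiset $S$. Its *elements* are counted with multiplicity, and the distinct points they occupy are its *sites*. We write $B_r(U)$ for the open $r$-neighborhood of $U$, and $\mu$ for Lebesgue measure.

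A *weighting function* $f$ assigns to each $S$ a probability distribution on its elements, giving perfect clones equal weight. We write $f(S)(x)$ for the weight of one element, and $f(S)[U]$ for the total weight located in $U$. Following [1], the class $\mathcal R_\alpha$ consists of the weighting functions with the five properties below.

- **Positivity.** All weights are positive.
- **Symmetry.** Distance-preserving permutations of $S$ preserve weights.
- **Clone fairness.** The modulus $\omega_f(\delta)=\sup|f(S)(x)-f(S)(y)|$, taken over all $S$ and all $x,y\in S$ with $d(x,y)\le\delta$, tends to $0$ with $\delta$.
- **Continuity.** For every $\varepsilon>0$ and $N$ there is $\delta>0$ such that moving each of $N$ elements by at most $\delta$ changes no weight by more than $\varepsilon$.
- **$\alpha$-Locality.** For every $\varepsilon>0$ there is $\delta>0$ such that, in any $S$, adding one element within $\delta$ of some $x\in S$ changes by at most $\varepsilon$ the weight of each $z\in S$ with $d(x,z)\ge\alpha$.

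Locality speaks of one clone and one weight at a time, whereas an adversary can submit many clones and cares about total weight. Call $T$ a *$\delta$-extension* of $S$ if it arises by adding any number of elements, each within $\delta$ of an element of $S$.

**Axiom 1 ($\alpha$-Bulk Robustness).** *Clones can only displace weight locally, i.e., for every $\varepsilon>0$ there is $\delta>0$ such that*
$$f(T)[B_\alpha(U)]\ge f(S)[U]-\varepsilon$$
*for every $S$, every $\delta$-extension $T$ of $S$, and every set $U$ of sites of $S$.*

Let $k_S(x,r)$ be the number of elements of $S$ at distance at most $r$ from $x$. We say that $x$ *sees* these elements at radius $r$. For $x,y\in S$, write $x\succeq y$ if $k_S(x,r)\ge k_S(y,r)$ for all $r\ge0$. Equivalently, the sorted distances from $x$ are termwise at most those from $y$.

**Definition 1 (Inversion ratio).** The *inversion ratio* $\rho_f(N)$ is the least $C$ such that $f(S)(x)\le C\,f(S)(y)$ whenever $|S|\le N$ and $x\succeq y$ in $S$. It is infinite if there is no such $C$.

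**Axiom 2 (Density Monotonicity).** *More crowded elements never weigh more, i.e., $\rho_f(N)=1$ for all $N$.*

Weights proportional to $1/\sum_y\kappa(d(x,y))$ satisfy Axiom 2 for every nonincreasing kernel $\kappa$. So do weights that increase with the distance to the $j$-th nearest neighbor, and all mixtures of such weights. The parameters may depend on $S$ arbitrarily.

**Example (Inversions of local voting).** In the rule $g_r$ of [1], a uniformly random voter in $B_r(S)$ splits its vote equally among the elements at distance less than $r$. Before normalization each element collects between $V/|S|$ and $V$, where $V$ is the volume of an $r$-ball. Hence $\rho_{g_r}(N)\le N$.

Conversely, let $r=1$ and $a=1/\sqrt n$. Place one element $y$ at the origin and $M$ elements at each site $\pm ae_i$. Place one element $x$ at $10e_1$ and $2nM$ elements at $(10+a)e_1$. Then $x\succeq y$: both see equally many elements of their own cluster, they see each other from radius $10$, and $x$ sees everything by the time $y$ sees the heavy neighbor of $x$. Every $z\in B_1(y)$ has squared distance at most $|z|^2-2|z|/n+1/n<1$ from some $\pm ae_i$, so $y$ collects at most $V/M$. Meanwhile $x$ has a fixed positive volume of voters to itself. Thus $\rho_{g_r}(N)=\Theta(N)$.

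## 4 Inversions Are Unavoidable

Our first result gives inputs on which all rules with small inversions fail at once. It assumes none of the five axioms.

**Theorem 1.** *Fix $R>0$ and $0<\delta\le R/10$. For every large $N$ there is a regular polygon $S$ of circumradius $R$ with the following property. For each run $I$ of $|S|/36$ consecutive vertices, there is a $\delta$-extension $T$ of $S$ with $|T|\le N$ on which every weighting function satisfies*
$$f(T)[I]\le C\,\frac{\rho_f(N)}{\log^{n-1}N},\qquad C=C(n,\delta/R).$$
*Moreover, every $\alpha$-bulk robust weighting function has $\rho_f(N)=\Omega(\log^{n-1}N)$.*

The proof is in Appendix A; we sketch it here. We clone the vertices of $I$ so that multiplicities grow geometrically along the arc. Such a *ramp* can have $\Theta(\log N)$ steps. Elsewhere on the circle we build a gentler ramp, and thicken it into a tube of radius $\delta$ with $\Theta(\log^{n-1}N)$ sites per step. Neighbor counts grow exponentially along a ramp and only polynomially across it, so each site of the thin ramp is more crowded than all its counterparts in the tube. A rule that follows density must therefore starve $I$.

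This attack clones many elements. Against a local rule, one is enough.

**Theorem 2.** *Let $f$ be $\alpha$-local. Suppose that, for some $\delta>0$, the inequality of Axiom 1 holds with $\varepsilon=1/4$ whenever all added elements lie within $\delta$ of a single element of $S$. Then $\rho_f(N)=\Omega(\log^{n-1}N)$.*

The proof, also in Appendix A, uses the fact that locality is exact for perfect clones.

**Lemma 1.** *Let $f$ be $\alpha$-local, and let $S,S'$ have the same sites.*

*(i) If their multiplicities agree on $B_\alpha(z)$ for a site $z$, then $f(S)(z)=f(S')(z)$.*

*(ii) For every set $U$ of sites, $f(S)[U]\le f(S')[B_{2\alpha}(U)]$.*

*Proof.* A perfect clone is within $\delta$ of its original for every $\delta$. Adding or removing one therefore changes no weight at distance $\alpha$ or more, which gives (i). For (ii), let $S''$ agree with $S$ on $B_\alpha(U)$ and with $S'$ elsewhere. By (i), its weights agree with those of $S$ on $U$, and with those of $S'$ outside $B_{2\alpha}(U)$. Hence $f(S)[U]=f(S'')[U]\le f(S'')[B_{2\alpha}(U)]=f(S')[B_{2\alpha}(U)]$. ∎

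## 5 Calibrated Voting Approach

We keep the voters of [1] and change their ballots. Each element gets a score that follows density exactly. Each voter then amplifies the scores around it until they add up to one vote. Inversions are large only if different voters need very different amplifications, so we look for a score whose local totals vary as little as possible.

Choose the unit of length so that $\alpha=8$. For $k\ge1$ and $\tau\ge0$, let
$$\ell(k)=1+\ln k,\qquad H(s,k)=\frac1k\min\{s^n\ell(k),\ \ell(k)^{1-n}\},$$
$$F^S_\tau(x)=\int_0^1\min\{s,\ \tau H(s,k_S(x,s))\}\,ds .$$
Since $H$ is nonincreasing in $k$, the relation $x\succeq y$ implies $F^S_\tau(x)\le F^S_\tau(y)$. The two branches of $H$ meet at $s=1/\ell(k)$, the step length of a ramp that reaches multiplicity $k$. The cap $s$ makes the score Lipschitz in $x$, uniformly in $\tau$.

Let $\psi(z,x)=\min\{1,(3-d(z,x))_+\}$. A voter $z\in B_1(S)$ casts the ballot
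$$\beta_z(x)=32\,\psi(z,x)\,F^S_{\tau(z)}(x),$$
where $\tau(z)$ is chosen so that $\sum_{x\in S}\beta_z(x)=1$. *Calibrated voting* is the weighting function
$$h(S)(x)=\frac1{\mu(B_1(S))}\int_{B_1(S)}\beta_z(x)\,dz .$$

**Theorem 3.** *The weighting function $h$ is well defined, belongs to $\mathcal R_\alpha$, and is $\alpha$-bulk robust. It satisfies*
$$\omega_h(\delta)\le256(n+2)\,\delta/\alpha\qquad\text{and}\qquad\rho_h(N)\le8\cdot336^n\,(1+\ln 4N)^{n-1}.$$

The proof, in Appendix B, rests on the following estimate.

**Lemma 2.** *Let $|S|\le N$, $\lambda=\ell(4N)$ and $\tau_+=2(16\lambda)^{n-1}$.*

*(i) For all $z\in\mathbb R^n$ and $\tau\ge0$, we have $\sum_{x\in S\cap B_3(z)}F^S_\tau(x)\le2\cdot7^n\,\tau$.*

*(ii) For all $x_0\in S$, we have $\sum_{x\in S\cap B_1(x_0)}F^S_{\tau_+}(x)\ge1/32$.*

Part (i) is a volume argument: at each location, essentially one scale contributes. For part (ii), we order the elements at random and repeatedly jump to the nearest earlier element. This walk covers a unit distance in about $\log N$ jumps at most, and the scores pay for a constant fraction of its length.

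## 6 Weights Without Inversions

Without bulk robustness, Axiom 2 is compatible with the five axioms. It is incompatible with the Lipschitz clone fairness proposed in [1, Appendix E], and indeed with any power-law modulus.

**Theorem 4.** *The following hold for all $0<\delta\le\alpha/2$.*

*(i) Every $\alpha$-local, density monotone weighting function on $\mathbb R^n$ satisfies*
$$\omega_f(\delta)\ge\frac1{48\log_2(8\alpha/\delta)},$$
*and an input with at most $120\log_2(8\alpha/\delta)$ elements witnesses this.*

*(ii) On every metric space, there is a density monotone $p\in\mathcal R_\alpha$, independent of $\delta$, with $\omega_p(\delta)\le1/\log_8(3\alpha/\delta)$.*

In particular, the cardinality-dependent Lipschitz constants allowed in [2] must grow exponentially for a density monotone rule. Also, Theorem 2 applied to $p$ shows that the five axioms do not protect against many clones of a single task.

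The proof is in Appendix C. The idea for (i) is that an isolated site has some weight $u$, while a site at distance $a$ from a much heavier one has some weight $\varphi(a)$. Take three sites spaced $a$ apart. Their total weight is $u+2\varphi(a)$ if the middle site is heaviest, and $u+\varphi(2a)+\varphi(a)$ if it is lightest. Locality makes the totals equal, so $\varphi(a)=\varphi(2a)$. The rule thus treats a near-duplicate like an unrelated task, and can only stay fair by making all weights small. The *gap rule* $p$ in (ii) groups elements only at scales where they form well-separated clusters.

## 7 Discussion

**Back to Benchmarks.** A designer who wants protection from near-duplicates must sometimes favor a task that looks more redundant by every neighbor count. No choice of kernel or bandwidth avoids this. For large $N$, the necessary departure from density is exponentially smaller than that of local voting.

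**Scope.** Our bounds match in $N$ for each fixed $n\ge2$. We have not optimized the dependence on $n$, and the inputs of Theorems 1 and 2 are very large. The lower bounds use perfect clones and a circle, and leave the real line open. They also do not cover rules that depend on the multiset of distances in an arbitrary, non-monotone way.

## References

[1] D. Berriaud and R. Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias in benchmark aggregation. AAMAS 2026. arXiv:2502.03576.

[2] D. Berriaud, S. Wangsutthitham and R. Wattenhofer. Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024, 2026.

[3] A. D. Procaccia, B. Schiffer and S. Zhang. Clone-robust AI alignment. ICML 2025.

[4] J.-K. Lin and H.-Y. Lin. Balance of benchmarks: Evidence retention and multiplicity-aware model comparison. arXiv:2608.30044, 2026.

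[5] Z. Liu, A. Karbasi and T. Rekatsinas. TSDS: Data selection for task-specific model finetuning. NeurIPS 2024.

[6] B. M. Sanderson, M. Wehner and R. Knutti. Skill and independence weighting for multi-model assessments. *Geoscientific Model Development* 10, 2017.

[7] F. Morcos et al. Direct-coupling analysis of residue coevolution captures native contacts across many protein families. *PNAS* 108, 2011.

[8] S. Willerton. Spread: a measure of the size of metric spaces. arXiv:1209.2300.

[9] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: Lower and upper bounds. *Journal of the ACM* 63, 2016.

[10] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley.

[11] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55, 1997.

[12] M. Kneser. Über den Rand von Parallelkörpern. *Mathematische Nachrichten* 5, 1951.

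## A Proofs of the Lower Bounds

### Proof of Theorem 1

**Construction.** Rescale so that $R=1$. Let $Q=9^n$, and let $L$ be the largest multiple of $3$ with $Q^{3L}\le N$. Put $s=\pi/(18L)$ and $q=\lfloor\delta/(s\sqrt n)\rfloor$. Then $q=\Theta(\log N)$, and $L$ steps of angle $s$ make $10^\circ$.

The polygon $S$ has the $36L$ vertices $v_i=(\cos is,\sin is,0,\dots,0)$. Choose coordinates so that $I=\{v_{13L+1},\dots,v_{14L}\}$. The extension $T$ has the three parts below, where $w$ ranges over $\{1,\dots,q\}^{n-1}$. All other vertices keep multiplicity one and are called *simple*.

| Part | Sites | Angles | Multiplicity |
|---|---|---|---|
| Ramp | $x_j=v_{13L+j}$, for $1\le j\le2L$ | $(130^\circ,150^\circ]$ | $Q^j$ |
| Tube | $y_{j,w}=(1+sw_1)v_{4j}+s(0,0,w_2,\dots,w_{n-1})$, for $1\le j\le L$ | $(0^\circ,40^\circ]$ | $Q^{j-1}$ |
| Antipodes | $-v_{4j}$, for $1\le j\le L$ | $(180^\circ,220^\circ]$ | $Q^{2L+1}$ |

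Each $y_{j,w}$ is within $\delta$ of $v_{4j}$, so $T$ is a $\delta$-extension. For large $L$, the tube and the simple vertices hold at most $q^{n-1}Q^L+36L\le Q^{2L}$ elements. Hence at most $3Q^{2L}<Q^{2L+1}$ elements lie outside the antipodes, and $|T|\le(L+1)Q^{2L+1}\le N$.

**Comparison.** We claim that $x_j\succeq y$ for every $j\le L$ and $y=y_{j,w}$. Fix a radius $r$.

If $r\ge2$, then $x_j$ sees everything, since its distance to any site of the tube is at most $2\sin70^\circ+\delta<2$.

If $\sqrt2<r<2$, then $x_j$ sees all antipodes, because they are less than $90^\circ$ away. It thus misses fewer than $Q^{2L+1}$ elements, while $y$ misses the $Q^{2L+1}$ elements at $-v_{4j}$.

If $r\le\sqrt2$, then $y$ sees only the tube and simple vertices, because the other parts are more than $90^\circ$ away. Let $a=\lfloor r/s\rfloor$. Then $x_j$ sees the site $x_{\min(j+a,2L)}$, which settles the case $j+a\ge2L$. Otherwise it suffices to show that $k_T(y,r)\le Q^{j+a}$.

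Two points of the plane with norms $\varrho,\varrho'\ge1$ and angle $\theta\le\pi$ between them have squared distance $(\varrho-\varrho')^2+4\varrho\varrho'\sin^2(\theta/2)$. Their distance is thus at least $\max\{|\varrho-\varrho'|,\theta/2\}$. So if $y$ sees $y_{j',w'}$, then $2|j-j'|\le a$ and $\|w-w'\|_\infty\le a$. Likewise, $y$ sees at most $4a+3$ simple vertices. Using $(2a+1)^n\le3^{an}=Q^{a/2}$, we get
$$k_T(y,r)\le(2a+1)^nQ^{j-1+a/2}+4a+3\le Q^{j+a-1}+4a+3\le Q^{j+a}.$$

**Conclusion.** The claim gives $f(T)[\{x_j\}]\le Q\rho_f(N)\,f(T)[\{y_{j,w}\}]$. Averaging over $w$ and summing over $j\le L$ yields
$$f(T)[I]\le Q\rho_f(N)/q^{n-1},\tag{1}$$
which is the first assertion.

Now let $f$ be $\alpha$-bulk robust. Take $R=20\alpha$, and take $\delta\le R/10$ as in Axiom 1 for $\varepsilon=1/216$. Some run $U$ of $L/3$ vertices has $f(S)[U]\ge1/108$. Let $I$ be the run whose middle third is $U$. A chord of angle $(10/3)^\circ$ is longer than $\alpha$, so all sites of $T$ in $B_\alpha(U)$ belong to $I$. Hence $f(T)[I]\ge1/216$, and (1) finishes the proof. ∎

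### Proof of Theorem 2

**Construction.** We may assume $\delta\le\alpha/10$. Let $R=8\alpha$ and $Q=3^n$. Let $K$ be the largest multiple of $8$ with $2Q^K\le N$, and assume $N$ is large enough that $K\ge72$. Let $S$ be the polygon with vertices $v_i=R(\cos\frac{\pi i}K,\sin\frac{\pi i}K,0,\dots,0)$, for $-K<i\le K$. Put
$$U=\{v_i:K/4\le|i|\le3K/4\},\qquad U'=\{v_i:K/8\le|i|\le7K/8\}.$$
The set $U$ and its rotation by $90^\circ$ cover $S$, so we can choose coordinates with $f(S)[U]\ge1/2$.

Let $s=\pi R/K$, $q=\lfloor\delta/(s\sqrt n)\rfloor$ and $Z=v_0+s\{1,\dots,q\}^n$. The points of $Z$ lie within $\delta$ of $v_0$, so $f(S\cup Z)[B_\alpha(U)]\ge1/4$. Obtain $T$ from $S\cup Z$ by giving each $v_j$ multiplicity $Q^{|j|}$. As $2R\sin(\pi/16)>3.1\alpha$, all sites in $B_{3\alpha}(U)$ belong to $U'$, and $Z$ is farther than $\alpha$ from $U'$. Lemma 1(ii) gives
$$f(T)[U']\ge1/4.\tag{2}$$

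**Comparison.** Fix $v_i\in U'$ with $i>0$; the case $i<0$ is the same. Obtain $T_i$ from $T$ by giving each site of $Z$ multiplicity $Q^{i-1}$. Since $q\le K/8$, we have $|Z|\le Q^{K/8}$. So $Z$ now holds at most $Q^{K-1}$ elements, and $|T_i|\le2Q^K\le N$. We claim that $v_i\succeq y$ in $T_i$ for every $y\in Z$.

At radii $r\ge2R$, the vertex $v_i$ sees everything, because $2R\sin(7\pi/16)+\delta<2R$.

Let $r<2R$. The chord length $c(j)=2R\sin(\pi j/2K)$ is increasing and concave on $[0,K]$. Define the integer $a$ by $c(a)\le r<c(a+1)$, and put $b=\min(i+a,K)$. Then $v_i$ sees the $Q^b$ elements at $v_b$.

On the other hand, $y$ sees no vertex $v_j$ with $|j|\ge b$. For $j=K$, this holds because the first coordinate of $y$ exceeds $R$. For $|j|\ge i+a$, concavity and $i-1\ge K/9$ give
$$c(|j|)-c(a+1)\ge c(K)-c(K-i+1)\ge2R\bigl(1-\cos\tfrac\pi{18}\bigr)>\delta,$$
so $d(y,v_j)\ge c(|j|)-\delta>r$. The vertices seen by $y$ therefore hold at most $2Q^b/(Q-1)$ elements.

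Since $r<(a+1)s$, the element $y$ sees at most $(2a+1)^n\le Q^a$ sites of $Z$. They hold at most $\min(Q^{i+a-1},Q^{K-1})=Q^{b-1}$ elements. As $Q\ge9$, the two counts add up to at most $Q^b$, proving the claim.

**Conclusion.** Some element located in $Z$ has weight at most $1/(q^nQ^{i-1})$ in $T_i$. By Lemma 1(i) and the claim,
$$f(T)[\{v_i\}]=f(T_i)[\{v_i\}]\le Q\rho_f(N)/q^n .$$
Summing over $U'$ and using (2), we obtain $\rho_f(N)\ge q^n/(8KQ)$. Both $q$ and $K$ are $\Theta(\log N)$. ∎

## B Analysis of Calibrated Voting

Throughout, $V$ is the volume of the unit ball.

### Proof of Lemma 2(i)

For $u\in\mathbb R^n$ and $s\in(0,1]$, let $k=k_S(u,s/2)$. Each of the $k$ elements $x$ within $s/2$ of $u$ has $k_S(x,s)\ge k$. Spreading the term of each $x$ uniformly over $B_{s/2}(x)$ therefore gives
$$\sum_{x\in S\cap B_3(z)}H(s,k_S(x,s))\le\frac{2^n}V\int_{B_{7/2}(z)}\min\{\ell_u(s),\ s^{-n}\ell_u(s)^{1-n}\}\,du.\tag{3}$$
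Here $\ell_u(s)=\ell(k_S(u,s/2))$. If the count is zero, we take both $\ell_u(s)$ and the integrand to be $0$.

Fix $u$, and let $s_0=\sup\{s\in(0,1]:s\,\ell_u(s)\le1\}$. This is positive because $\ell_u$ is bounded. As $\ell_u$ is nondecreasing, we have $\ell_u\le1/s_0$ on $(0,s_0)$ and $\ell_u\ge1/s_0$ on $(s_0,1]$. The integral over $s\in(0,1]$ of the integrand in (3) is thus at most
$$\int_0^{s_0}\frac{ds}{s_0}+\int_{s_0}^\infty s_0^{n-1}s^{-n}\,ds=1+\frac1{n-1}\le2 .$$
Since $F^S_\tau(x)\le\tau\int_0^1H(s,k_S(x,s))\,ds$, the sum in the statement is at most $\tau\cdot2^n(7/2)^n\cdot2$. ∎

### Proof of Lemma 2(ii)

**A random walk.** Give the elements independent uniform times $t_x\in[0,1]$. Let $D_x$ be the distance from $x$ to the nearest element with a smaller time, and let $D_x=\infty$ if there is none. Starting from $x_0$, let $x_{i+1}$ be that nearest earlier element for $x_i$, with ties broken by a fixed order. The walk stops at the earliest element of $S$.

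We can generate the walk by revealing times one by one, beginning with $t_{x_0}$. From $x_i$, inspect the unrevealed elements in order of distance until one has a smaller time. No candidate is missed, since all other revealed elements are later than $x_i$. Each choice depends only on times already revealed, so the successive revealed times are independent and uniform. The walk consists exactly of their record minima. Hence, for every measurable $g\ge0$,
$$\mathbb E\sum_ig(t_{x_i})=\sum_{j=1}^{|S|}\int_0^1g(t)(1-t)^{j-1}\,dt\le\int_0^1g(t)\,\frac{dt}t.\tag{4}$$

**Discounting short jumps.** Define
$$b(t)=\tfrac1{16}\max\bigl\{t,\ (\lambda^{n-1}\ell(1/t))^{-1/n}\bigr\},\qquad Y=\sum_{x\in S\cap B_1(x_0)}\bigl(\min(1,D_x)-b(t_x)\bigr)_+ .$$
Let $g=b\cdot\mathbf 1_{[1/(4N),1]}$. Bounding the maximum by a sum and substituting $v=\ell(1/t)$ gives
$$\int_0^1g(t)\,\frac{dt}t\le\frac1{16}\Bigl(1+\lambda^{-(n-1)/n}\int_0^\lambda v^{-1/n}\,dv\Bigr)=\frac1{16}\Bigl(1+\frac n{n-1}\Bigr)\le\frac3{16}.$$
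Let $m$ be the first index with $\sum_{i\le m}D_{x_i}\ge1$. Then $x_0,\dots,x_m$ lie in $B_1(x_0)$, and $\sum_{i\le m}\min(1,D_{x_i})\ge1$. The event $E$ that all times are at least $1/(4N)$ has probability at least $3/4$, and $Y\ge\mathbf 1_E-\sum_ig(t_{x_i})$ always holds. By (4), $\mathbb EY\ge3/4-3/16\ge1/2$.

**Comparison with the scores.** We have $D_x>s$ exactly when $x$ is the earliest of the $k_S(x,s)$ elements it sees at radius $s$. Therefore
$$\mathbb EY=\sum_{x\in S\cap B_1(x_0)}\int_0^1P(s,k_S(x,s))\,ds,\qquad P(s,k)=\int_0^1(1-t)^{k-1}\,\mathbf 1[b(t)\le s]\,dt .$$
We bound $P$ in three ways.

- Since $b(t)\ge t/16$, we have $P(s,k)\le16s$.
- Since $\ell(k)\le\lambda$, we have $P(s,k)\le1/k\le\lambda^{n-1}\ell(k)^{1-n}/k$.
- We have $\mathbf 1[b(t)\le s]\le(16s)^n\lambda^{n-1}\ell(1/t)$, and $\int_0^1(1-t)^{k-1}\ell(1/t)\,dt=\frac1k\bigl(1+\sum_{j\le k}\frac1j\bigr)\le2\ell(k)/k$. Hence $P(s,k)\le2\cdot16^n\lambda^{n-1}s^n\ell(k)/k$.

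Together these give $P(s,k)\le16\min\{s,\tau_+H(s,k)\}$. So the scores sum to at least $\mathbb EY/16\ge1/32$. ∎

### Proof of Theorem 3

**Well-definedness.** Fix $z\in B_1(S)$, and take $x_0\in S$ with $d(z,x_0)<1$. The function $\Phi_z(\tau)=\sum_x\psi(z,x)F^S_\tau(x)$ is continuous, concave and nondecreasing. It vanishes at $0$, and its limit at infinity is at least $1/2$. It therefore takes the value $1/32$ exactly once, which defines $\tau(z)$. Measurability follows from $\{z:\tau(z)\le t\}=\{z:\Phi_z(t)\ge1/32\}$.

Since $\psi(z,\cdot)$ equals $1$ on $B_1(x_0)$ and vanishes outside $B_3(z)$, Lemma 2 gives
$$\tau_-:=\frac1{64\cdot7^n}\le\tau(z)\le\tau_+ .$$

**Positivity and inversion ratio.** For $x\in S$, every point of $B_1(x)$ is a voter with $\psi(z,x)=1$. No voter outside $B_3(x)$ supports $x$. Hence
$$32V\,F^S_{\tau_-}(x)\le\mu(B_1(S))\,h(S)(x)\le32\cdot3^nV\,F^S_{\tau_+}(x).$$
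In particular, $h$ is positive. If $x\succeq y$, then $F^S_{\tau_+}(x)\le F^S_{\tau_+}(y)\le(\tau_+/\tau_-)F^S_{\tau_-}(y)$. Thus $\rho_h(N)\le3^n\tau_+/\tau_-=8\cdot336^n\lambda^{n-1}$.

**Symmetry.** A distance-preserving permutation of $S$ extends to an isometry of $\mathbb R^n$ [1, Appendix G], and the construction commutes with isometries.

**Bulk robustness.** Each Voronoi cell is convex and contains its site. Shrinking the part of $B_{1+\delta}(S)$ in each cell toward that site shows that
$$\mu(B_{1+\delta}(S))\le(1+\delta)^n\mu(B_1(S)).\tag{5}$$
Let $T$ be a $\delta$-extension of $S$. All voters that support $U$ in $S$ lie in $B_1(S)\cap B_3(U)$. They are still voters in $T$, where their entire ballots go to $B_6(U)$. By (5),
$$h(T)[B_6(U)]\ge(1+\delta)^{-n}h(S)[U]\ge h(S)[U]-n\delta .$$
The same argument shows that $g_r$ is $2r$-bulk robust.

**Locality.** Add an element within $\delta\le1$ of $x$. Scores change only within distance $2$ of $x$. So voters appear or change their ballots only in $B_5(x)$, and these voters support only elements of $B_8(x)$. All other weights change only through the normalization, hence by at most $n\delta$, again by (5).

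**Clone fairness.** The function $G(s,k)=\min\{s,\tau H(s,k)\}$ is nonincreasing in $k$. It is $n$-Lipschitz in $s$, since its derivative on each piece is $1$, $0$ or $nG/s\le n$. Suppose that $k_{S'}(x',s+\eta)\ge k_S(x,s)$ for all $s\ge0$, where $\eta\le1$. Then
$$F^{S'}_\tau(x')\le\eta+\int_0^{1-\eta}G(s+\eta,k_S(x,s))\,ds\le F^S_\tau(x)+(n+1)\eta.\tag{6}$$
The outer inequality also holds for $\eta>1$, since scores lie in $[0,1/2]$. Apply it with $S'=S$ and $\eta=d(x,x')$. As $\psi$ is $1$-Lipschitz, we get $|\beta_z(x)-\beta_z(x')|\le32(n+2)\,d(x,x')$ for every voter. Averaging and recalling that $\alpha=8$ gives the bound on $\omega_h$.

**Continuity.** Obtain $S'$ by moving each of the $N$ elements of $S$ by at most $\delta$, and let $z$ be a voter for both. By (6) with $\eta=2\delta$, each term $\psi F_\tau$ changes by at most $(2n+3)\delta$ when $\tau$ is held fixed. Recalibrating $\tau$ then moves all terms in the same direction, by at most $N(2n+3)\delta$ in total. The two ballots of $z$ thus differ by at most $64N(2n+3)\delta$ in $\ell_1$ norm.

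By (5), the uniform distributions on $B_1(S)$ and $B_1(S')$ are each within total variation distance $n\delta$ of the uniform distribution on their union. So no weight changes by more than $2n\delta+64N(2n+3)\delta$. ∎

## C Proofs for Density Monotone Rules

### Proof of Theorem 4(i)

**Construction.** All sites lie on one circle. Chord length increases with arc length, so we may count neighbors by arc length, which we measure in units of $\alpha$. Let $J=\lceil\log_2(2\alpha/\delta)\rceil\ge2$, $L=4J+4$ and $a_j=2^{j+1-J}$. We use $2J+2$ types of *gadget*:

- a *single* site;
- for $0\le j\le J$, the *pair* $j$, with two sites $a_j$ apart;
- for $0\le j<J$, the *triple* $j$, with three sites spaced $a_j$ apart.

Center gadgets at the positions $8i$, for $0\le i<2L$, of a circle of length $16L$. Use one gadget of each type at $i=0,2,\dots,L-2$, and singles at the odd $i<L$. Let gadget $i+L$ be the antipodal image of gadget $i$. There are at most $6L$ sites. The sites of pair $0$ are within distance $\delta$. Those of pair $J$ are more than $\alpha$ apart, and so are sites of different gadgets.

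Only multiplicities will vary. By Lemma 1(i), the weights in a gadget $A$ depend only on its own multiplicities. Since all weights sum to one, the total weight $W(A)$ does not depend on multiplicities at all. Call two gadgets *comparable* if they are distinct, non-adjacent and non-antipodal. The gadgets at $i=0,2,\dots,L-2$ are pairwise comparable, and "pair $j$" and "triple $j$" refer to them from now on.

**Comparison principle.** *Let $A,A'$ be comparable gadgets with given multiplicities, and let $x\in A$ and $y\in A'$. If $k_A(x,\cdot)\ge k_{A'}(y,\cdot)$ and $|A|\ge|A'|+6L$, then $x$ weighs at most as much as $y$.*

To prove this, renumber the gadgets around the circle so that $A'=A_0$ and $A=A_j$ with $2\le j\le L-1$. For $j<i\le L$, give each site of $A_i$ multiplicity $\Lambda^i$. Give the remaining sites multiplicity one. This does not affect the weights of $x$ and $y$, so it suffices to show that $x\succeq y$ for large $\Lambda$.

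At a radius $t<6$, the element $y$ sees only $A_0$, and the hypothesis applies. For $t\ge6$, let $i\in\{0,\dots,L\}$ be the largest index such that $y$ sees a site of $A_i$. Then $t\ge8i-2$.

- If $i<j$, then $y$ sees at most $|A'|+6L$ elements, while $x$ sees all of $A$.
- If $j\le i<L$, then $t\ge8(i+1-j)+2$. So $x$ sees all of $A_{i+1}$, which outnumbers everything that $y$ sees.
- If $i=L$, then $x$ sees all of $A_L$, so it misses fewer than $\Lambda^L$ elements. Either $y$ misses the $\Lambda^L$ elements at its antipode, or both see everything.

**Singles.** Below, the *mass* of a site is the total weight of its elements. Comparing two singles with multiplicities $m+6L$ and $m$, and letting $m\to\infty$, shows that comparable singles have equal mass. There are at least $L\ge12$ singles, so any two are comparable to a common third. All singles thus have the same mass $u$.

Consider a site of multiplicity $m>6L$ whose gadget has $m'$ further elements. Comparing it with singles of multiplicities $m-6L$ and $m+m'+6L$ gives
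$$\frac{m}{m+m'+6L}\,u\le\text{mass}\le\frac m{m-6L}\,u.\tag{7}$$
Making all multiplicities large and summing over sites yields $u\ge1/(6L)$.

**Pairs.** Let $\varphi_j=W(\text{pair }j)-u$. By (7), the mass of the lighter site of pair $j$ tends to $\varphi_j$ whenever the ratio of the two multiplicities tends to infinity.

In pair $J$, the mass of each site is independent of the other's multiplicity. The two masses have a constant sum, so both are constant, and both equal $u$ by (7). Hence $\varphi_J=u$.

**Triples.** Give the sites of triple $j$ the multiplicities $M^4,M^2,1$ in some order, and let $M\to\infty$. The mass of the heaviest site tends to $u$ by (7).

Consider another site, of multiplicity $m$, whose nearest heavier site is $a_i$ away. Let $m^+$ be the total multiplicity of this site and any lighter one, so that $m^+/m\to1$. By the comparison principle, each element at this site weighs

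- at most as much as an element at the lighter site of pair $i$ with multiplicities $(m,mM)$;
- at least as much as an element at the lighter site of pair $i$ with multiplicities $(m^+,M^5)$.

Its mass therefore tends to $\varphi_i$. Making the middle site first the heaviest and then the lightest, we obtain
$$u+2\varphi_j=W(\text{triple }j)=u+\varphi_{j+1}+\varphi_j .$$

**Conclusion.** It follows that $\varphi_0=\varphi_J=u$, so pair $0$ has total weight $2u$. Give one of its sites multiplicity $24L$, and every other site on the circle multiplicity one. By (7), the heavy site has mass at most $4u/3$. Each of its elements thus weighs at most $u/(18L)$, while the element at the other site weighs at least $2u/3$. The difference is at least $u/2\ge1/(12L)$, and the input has at most $30L$ elements. Finally, $L\le4\log_2(8\alpha/\delta)$. ∎

### Proof of Theorem 4(ii)

**Construction.** Let $r_j=\alpha8^{-j}$, and let $D$ be the set of distances occurring in $S$, including $0$. For $j\ge1$, put
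$$\gamma_j=\min\Bigl\{1,\frac{\operatorname{dist}(D,[2r_j,4r_j])}{r_j}\Bigr\},\qquad\Gamma_j=\max_{i\le j}\gamma_i,\qquad\theta_j=\Gamma_j-\Gamma_{j-1},$$
with $\Gamma_0=0$. Since $\gamma_j=1$ for large $j$, the $\theta_j$ sum to one.

If $\theta_j>0$, no distance lies in $[2r_j,4r_j]$. By the triangle inequality, $d\le3r_j$ is then an equivalence relation on $S$. Let $c_j$ be its number of classes, and define
$$p_j(x)=\frac1{c_j\,k_S(x,3r_j)},\qquad p(S)=\sum_{j:\,\theta_j>0}\theta_j\,p_j .$$
Each $p_j$ is a probability distribution, and $p$ is positive, symmetric and density monotone.

**Fine scales give small weights.** We claim that $\theta_j>0$ implies $c_j\ge j$, and hence $p_j\le1/j$. Indeed, for each $1\le i<j$ we then have $\gamma_i<1$, so some pair of elements has its distance in $(r_i,5r_i)$.

Start with one element. Given a set with pairwise distances above $r_{i-1}=8r_i$, at most one of its members lies within $r_i$ of the $i$-th pair. Remove that member, if there is one, and insert the pair. This gives a larger set with pairwise distances above $r_i$. After step $j-1$, we have at least $j$ elements in different classes.

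**Clone fairness.** If $d(x,y)\le\delta$, then $p_j(x)=p_j(y)$ for all $j\le\log_8(3\alpha/\delta)$ with $\theta_j>0$. By the claim, the remaining terms contribute at most $1/\log_8(3\alpha/\delta)$ to either weight.

**Continuity and locality.** Fix $J\ge1$ and $\eta<r_J/2$. Obtain $S'$ either by moving each element by at most $\eta$, or by adding an element within $\eta$ of some $x\in S$. Let $z\in S$, with $d(x,z)\ge\alpha$ in the second case.

The distance sets of $S$ and $S'$ are within Hausdorff distance $2\eta$, so $|\theta_j-\theta'_j|\le4\eta/r_j$. If $j\le J$ and both $\theta_j$ and $\theta'_j$ are positive, no distance crosses the threshold $3r_j$. The classes then stay the same, except that an added element joins the class of $x$, which does not contain $z$. Thus $p_j(z)=p'_j(z)$.

Each term with $j\le J$ therefore changes by at most $|\theta_j-\theta'_j|$. The terms with $j>J$ sum to at most $1/J$ in either input. So the weight of $z$ changes by at most $4J\eta/r_J+1/J$, which is below any given $\varepsilon$ once $J$ is large and $\eta$ is small. ∎
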